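# MINIMAX RATES FOR THE NONPARAMETRIC PART IN PARTIAL LINEAR MODELS WHEN THE VARIANCE VANISHES ON AN UNKNOWN SURFACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $g$ in the model $Y_i=X_i^T\beta+g(T_i)+\varepsilon_i$ when the error standard deviation is of order $|x_1-a^Tv-\psi(t)|^\gamma$, where $x=(x_1,v)$. The variance then vanishes on an unknown smooth surface, which we assume to cross the design region. For a regular random design, known Hölder smoothness $s>0$ of $g$ and known $\gamma>1/2$, we find the exact minimax order of the error at a point. It is the sum of a smoothing term and a term caused by confounding of $\beta$ with $g$ on the surface. The second term has phase transitions at $\gamma=3/2$ and $\gamma=4$, and both terms can be much smaller than $n^{-1/2}$. The estimator uses neither the surface nor the variance function, while the lower bound holds when both are known. For $3/2\le\gamma<4$, $s>\gamma/2$ and errors with all moments, we also prove asymptotic normality and obtain a simultaneous confidence band of width $o_P(n^{-1/2})$.

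**Key Words and Phrases:** Asymptotic normality, close pairs, heteroscedasticity, minimax rate, partial linear model, phase transition.

## 1 INTRODUCTION

Consider the partial linear regression model

$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad \varepsilon_i=\sigma(X_i,T_i)\xi_i,\qquad i=1,\dots,n.\tag{1}$$

Following Speckman (1988), Liang, Härdle and Werwatz (1997) estimate $g$ by smoothing $Y_i-X_i^T\hat\beta$ with weights that depend on the $T_i$ alone. They obtain consistency, rates and asymptotic normality. In their theory the estimation of $\beta$ has no first-order effect on that of $g$.

The noise scale in their simulation is the sine of a linear function of $X$ and $T$. For suitable coefficients such a scale vanishes on a hyperplane inside the design region. Near every $t$ there are then almost noiseless observations, which weights depending on $T$ alone cannot single out. How well can $g$ be estimated in this situation, and is the linear part still harmless?

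We answer these questions when

$$\sigma(x,t)\asymp|U(x,t)|^\gamma,\qquad U(x,t)=x_1-a^Tv-\psi(t),\qquad x=(x_1,v^T)^T\in\mathbb R^p,\tag{2}$$

with $a$ and $\psi$ unknown and $\gamma>1/2$. Zero sets of this form are natural when the variance depends on a partially linear index, as in the models of Lian, Liang and Carroll (2015). Under Assumptions 1–4 below, the minimax rate for $g(t)$ over a Hölder ball of order $s$ is

$$\rho_n+|\psi(t)|\,\kappa_n,\qquad \rho_n\asymp n^{-s\gamma/(s+\gamma)},\tag{3}$$

where $\kappa_n$ is given by the following table.

| Order of the zero | $\kappa_n$ | $\kappa_n/\rho_n\to\infty$ if and only if |
|---|---|---|
| $1/2<\gamma<3/2$ | $n^{-1/2}$ | $s>\gamma/(2\gamma-1)$ |
| $\gamma=3/2$ | $(n\log n)^{-1/2}$ | $s>3/4$ |
| $3/2<\gamma<4$ | $n^{-\{s(\gamma-1)+\gamma/2\}/(s+\gamma)}$ | $s>\gamma/2$ |
| $\gamma=4$ | $n^{-(3s+2)/(s+4)}(\log n)^{-1/2}$ | $s>2$ |
| $\gamma>4$ | $n^{-(\gamma-1)\{s+\gamma/(\gamma+2)\}/(s+\gamma)}$ | $s>\gamma(\gamma-1)/(\gamma+2)$ |

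The second term arises because adding a multiple of $U$ to the regression function changes both $\beta$ and $g$, but changes nothing on the surface. Our main interest is in $\gamma\ge3/2$, where the Fisher information in this direction is infinite. For $3/2<\gamma<4$ the rate $\kappa_n$ is set by the observations whose noise is comparable to the smoothing error. For $\gamma>4$ it is set by a bounded number of pairs of observations that are exceptionally close to the surface and have almost the same $T$. At $\gamma=4$ all intermediate scales contribute equally.

Efficient estimation of $\beta$ in the regular heteroscedastic model is treated by Ma, Chiou and Wang (2006). For the nonparametric part, Efromovich (2013) shows that the sharp minimax risk is governed by $E(\sigma^{-2}\mid T)$, and that an additive nuisance component changes neither the rate nor the constant. He assumes that $\sigma$ is bounded away from zero, whereas $E(\sigma^{-2}\mid T)=\infty$ under (2). Chichignoud and Lederer (2014) allow a scale that depends on $t$ alone and vanishes at the point of estimation. Fast rates due to small variances are studied in location and linear models by Sarantsev (2026), Han, Shetty and Shkrob (2026), and Compton and Schramm (2026).

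The closest published work is Baby, Das, Nagaraj and Netrapalli (2023). They treat the linear model with Gaussian design and $\sigma(x)=|a^Tx|$, find the minimax rate up to logarithms, and observe that the direction normal to the zero set is the slow one. Their model has $\gamma=1$ and no nonparametric part, so the transitions in the table do not appear there.

Some of our tools are borrowed. Close pairs are used for variance estimation by Shen, Gao, Witten and Han (2020) and, in a two-scale form, by Dobriban, Mukherjee, Robins and Wang (2026). Minimizing an order statistic of residuals goes back to Rousseeuw (1984).

Section 2 defines the estimator. Section 3 proves (3), and Section 4 proves asymptotic normality. Section 5 works out an example. The lemmas are in the Appendix.

## 2 THE ESTIMATOR

Fix $s>0$, $\gamma>1/2$, $L>1$, and $r\ge s$ with $r\gamma>s$. For $\gamma>1$ one may take $r=s$. These numbers are treated as known. Put $k=\lceil s\rceil-1$. Let $\mathcal H(s)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, the last being Hölder continuous with exponent $s-k$ and constant $L$. The triples $(X_i,T_i,\xi_i)$ are i.i.d. We write $X_i=(X_{i1},V_i^T)^T$ and $\beta=(\theta,\beta_2^T)^T$, where $V_i$ is absent if $p=1$.

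**Assumption 1.** $(X,T)$ has a density $q$ on $[-1,1]^p\times[0,1]$ with $1/L\le q\le L$, and $q$ is $L$-Lipschitz in $x_1$.

**Assumption 2.** $|\beta|\le L$ and $g\in\mathcal H(s)$.

**Assumption 3.** $L^{-1}|U|^\gamma\le\sigma\le L|U|^\gamma$ for some $U\in\mathcal U$. Here $\mathcal U$ is the set of functions $x_1-a^Tv-\psi(t)$ with $\psi\in\mathcal H(r)$ and $|a|_1+\|\psi\|_\infty\le1-1/L$.

**Assumption 4.** Given $(X,T)$, the variable $\xi$ has mean zero, variance one and a density bounded by $L$.

**Remark 1.** The function $\sigma$ need not be continuous, and no link between $\sigma$ and $(\beta,g)$ is assumed. The bound on $(a,\psi)$ keeps the surface at distance $1/L$ from the faces $x_1=\pm1$.

The positive constants $c,C$ depend only on $p,s,r,\gamma,L$ unless otherwise indicated, and $n$ is large. Ties are broken by a fixed rule, and an undefined statistic is set to zero. Put

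$$N=\lceil n^{\gamma/(s+\gamma)}\rceil,\qquad h=1/N,\qquad u=N/n,\qquad\rho_n=u^\gamma .$$

Then $nuh=1$ and $\rho_n\asymp h^s$. For $\gamma>3/2$ the table says that

$$\kappa_n\asymp u^{\gamma-1}Q_n^{-1/2},\qquad Q_n=\begin{cases}N,&\gamma<4,\\ N\log N,&\gamma=4,\\ N^{(2\gamma-2)/(\gamma+2)},&\gamma>4.\end{cases}\tag{4}$$

Divide $[0,1]$ into $N$ *bins* $B$ of length $h$. On a bin with left endpoint $t_B$ write $\tau=(t-t_B)/h$. Split the sample into four parts $\mathcal S_1,\dots,\mathcal S_4$ of size $m=\lfloor n/4\rfloor$.

**Step 1: the surface.** For a small $\delta\in(0,1/8]$ put

$$u_0=uh^\delta,\qquad h_0=1/\lceil u_0^{-\gamma/s}\rceil,\qquad \lambda=nh_0u_0\asymp h^{\delta(1+\gamma/s)},\qquad k_0=p+k+2 .$$

Divide $[0,1]$ into *cells* of length $h_0$. Group consecutive cells into *blocks* $G$, each of between $\lambda^{-k_0}$ and $3\lambda^{-k_0}$ cells. Group consecutive blocks into *windows* $J$, each of between $\log^2n$ and $3\log^2n$ blocks. Since $u\asymp h^{s/\gamma}$ and $r>s/\gamma$, we can fix $\delta$ so small that $|J|^r=o(u_0)$ and $nh_0\ge n^c$.

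Let $\|\cdot\|_J$ be the supremum norm on $[-1,1]^p\times J$. By Taylor's formula, $\mathcal U$ contains a $u_0$-net $\mathcal U_J$ for this norm with at most $n^C$ elements.

Take $W\in\mathcal U_J$ and a block $G\subset J$. Among all sets of $k_0$ observations of $\mathcal S_1$ lying in a common cell of $G$, select the one that minimizes $\max|W(X_i,T_i)|$. On this set choose a unit vector $(c_i)$, depending only on the design, such that $\sum c_iX_i=0$ and $\sum c_iT_i^j=0$ for $0\le j\le k$. Put $R_G(W)=|\sum c_iY_i|$.

Let $\hat U_J\in\mathcal U_J$ minimize the median of $R_G(W)$ over $G\subset J$. Let $\hat U=x_1-\hat a^Tv-\hat\psi(t)$ minimize $\max_J\|W-\hat U_J\|_J$ over $W\in\mathcal U$, to within $u_0$. With $\hat U_i=\hat U(X_i,T_i)$, model (1) becomes exactly

$$Y_i=\theta\hat U_i+\mu(V_i,T_i)+\varepsilon_i,\qquad \mu(v,t)=\eta^Tv+f(t),\tag{5}$$

where $\eta=\beta_2+\theta\hat a$ and $f=g+\theta\hat\psi$.

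**Step 2: the regression function on the surface.** Let $\pi(v,\tau)=(v^T,1,\tau,\dots,\tau^k)$. Fix $p+k$ disjoint boxes $\mathcal C_l\subset[-1,1]^{p-1}\times[0,1]$ such that every matrix whose $l$th row lies in the convex hull of $\pi(\mathcal C_l)$ has an inverse of norm at most $C$. Small boxes around the nodes of a nonsingular interpolation problem will do.

For each bin and each $l$, consider the observations of $\mathcal S_2$ in that bin with $(V_i,\tau_i)\in\mathcal C_l$. Select the one with the smallest positive $\hat U_i$ and the one with the largest negative $\hat U_i$. Form the convex combination of the two in which $\hat U$ averages to zero, and call the corresponding averages $\bar Y_l$ and $\bar\pi_l$. Solve $\bar\pi_l\hat\alpha=\bar Y_l$, $l=1,\dots,p+k$. On the bin put $\hat\mu(v,t)=\pi(v,\tau)\hat\alpha$ and $\hat f(t)=\hat\mu(0,t)$.

**Step 3: the confounded coefficient.** There are three cases.

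(a) If $\gamma<4$ or $s\le\gamma/2$, put $\phi(z)=z/(|z|+u)^{2\gamma}$ and

$$\hat\theta=\frac{\sum_{\mathcal S_3}\phi(\hat U_i)\{Y_i-\hat\mu(V_i,T_i)\}}{\sum_{\mathcal S_3}\phi(\hat U_i)\hat U_i}.$$

For the remaining cases put

$$w=uh^{1/(\gamma+2)},\qquad d=h(w/u)^\gamma,\qquad K=20(p+1),$$

so that $n^2w^2d=1$. For two observations in the same bin and $b=(b_1,b_2^T)^T\in\mathbb R^p$, define

$$e_{ij}(b)=Y_i-\hat f(T_i)-Y_j+\hat f(T_j)-b_1(\hat U_i-\hat U_j)-b_2^T(V_i-V_j).$$

Let $S(b)$ be the smallest $A$ for which $\mathcal S_3$ contains $K$ disjoint such pairs with $|e_{ij}(b)|\le Aw^\gamma$ and $|T_i-T_j|\le Ad$. Choose $\hat b$ with $S(\hat b)\le\inf S+1$.

(b) If $\gamma>4$ and $s>\gamma/2$, put $\hat\theta=\hat b_1$.

(c) If $\gamma=4$ and $s>2$, put $\ell_{ij}=|\hat U_i|+|\hat U_j|$. Let $\omega_{ij}=\ell_{ij}^{-8}$ if $i$ and $j$ lie in the same bin, $u_0\le\ell_{ij}\le u$ and $|T_i-T_j|\le h(\ell_{ij}/u)^4$. Let $\omega_{ij}=0$ otherwise. Summing over the pairs in $\mathcal S_4$, put

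$$\hat\theta=\frac{\sum\omega_{ij}(\hat U_i-\hat U_j)\,e_{ij}(0,\hat b_2)}{\sum\omega_{ij}(\hat U_i-\hat U_j)^2}.$$

The estimator of $g$ is

$$\hat g_n(t)=\hat f(t)-\hat\theta\hat\psi(t).$$

It is designed to establish the rates, and we make no claim about its computational cost.

## 3 RATES OF CONVERGENCE

**Theorem 1.** *Under Assumptions 1–4,*

$$\hat g_n(t)-g(t)=O_P\{\rho_n+|\psi(t)|\kappa_n\}.$$

*The constants in this bound are uniform over $t\in[0,1]$ and over all distributions satisfying the assumptions.*

**Proof.** We work on the events of Lemmas A.1 and A.2, whose probabilities tend to one uniformly. We have

$$\hat g_n-g=(\hat f-f)+(\theta-\hat\theta)\hat\psi .\tag{6}$$

By these lemmas, $\hat f(t)-f(t)=O_P(\rho_n)$ and $|\hat\psi|\le|\psi|+Cu$. Also $\kappa_n\le Cu^{\gamma-1}$, so $u\kappa_n\le C\rho_n$. It therefore suffices to prove

$$\hat\theta-\theta=O_P(\kappa_n+\rho_n).\tag{7}$$

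All moments below are conditional on the parts of the sample used earlier. Put $\Delta=\hat\mu-\mu$ and $\bar\Lambda^2=\rho_n^2+h\sum_B\Lambda_B^2$, with $\Lambda_B$ from Lemma A.2. Then $\bar\Lambda=O_P(\rho_n)$. The density $\hat q(z,v,t)$ of $(\hat U,V,T)$ is at most $L$, and is at least $1/L$ for $|z|\le1/L$. By Assumption 1 and Lemma A.1,

$$|\hat q(z,v,t)-\hat q(-z,v,t)|\le C|z|,\qquad \sigma\le C(|\hat U|+u_0)^\gamma.\tag{8}$$

*Case (a).* Let $I_n=\int_0^2z\phi(z)\,dz$. It is of order $1$, $\log n$ or $u^{3-2\gamma}$ according as $\gamma$ is less than, equal to or greater than $3/2$. The denominator of $\hat\theta$ has mean of order $nI_n$. Its variance is at most $CnI_n\max(1,u^{2-2\gamma})$, which is $o(n^2I_n^2)$ because $nu\to\infty$.

By (5), the numerator of $\hat\theta-\theta$ is $\sum\zeta_i$, where $\zeta_i=\phi(\hat U_i)\{\varepsilon_i-\Delta(V_i,T_i)\}$. The function $\phi$ is odd and satisfies $\phi(z)^2(|z|+u)^{2\gamma}=z\phi(z)$. Hence (8) gives

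$$|E\zeta_i|\le CI_n\bar\Lambda,\qquad E\zeta_i^2\le CI_n\bar\Lambda^2/\rho_n^2 .\tag{9}$$

Thus $\hat\theta-\theta=O_P\{(nI_n)^{-1/2}+\rho_n\}$. For $\gamma<4$ this is (7). For $\gamma\ge4$ and $s\le\gamma/2$ we have $(nI_n)^{-1/2}\asymp u^{\gamma-1}h^{1/2}\le C\rho_n$, so (7) holds again.

*Case (b).* Here $\kappa_n\asymp w^{\gamma-1}$, and (7) follows from Lemma A.3.

*Case (c).* Both sums in $\hat\theta$ are U-statistics. Given one observation, a second has $\omega_{ij}\ne0$ with probability at most $Cuh=C/n$. Let $H_{ij}$ be any symmetric kernel that vanishes with $\omega_{ij}$. The Cauchy–Schwarz inequality, applied to its conditional mean given one observation, yields

$$\operatorname{Var}\Big(\sum H_{ij}\Big)\le Cn^2EH_{12}^2 .\tag{10}$$

The mean of the denominator and the quantity $n^2E(\omega_{12}\ell_{12}^2)$ are both of order

$$D_n=n^2\int_{u_0}^u\ell^{-8}\,\ell^3\,h(\ell/u)^4\,d\ell\asymp u^{-6}N\log N\asymp\kappa_n^{-2}.$$

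By (10), the denominator has variance at most $CD_nu_0^{-6}$. This is $o(D_n^2)$ since $6\delta<1$.

Next, $e_{ij}(0,\hat b_2)=\theta(\hat U_i-\hat U_j)+\varepsilon_i-\varepsilon_j+\Delta_{ij}$, where

$$\Delta_{ij}=(f-\hat f)(T_i)-(f-\hat f)(T_j)+(\eta-\hat b_2)^T(V_i-V_j).$$

Lemma A.3 and $\delta\le1/8$ give $\hat b_2-\eta=O_P(u^4h^{1/2})=O_P(u_0^4)$. If $\omega_{ij}\neq0$ and the pair lies in $B$, then (8) and Lemma A.2 give

$$\sigma(X_i,T_i)+\sigma(X_j,T_j)\le C\ell_{ij}^4,\qquad|\Delta_{ij}|\le\ell_{ij}^4\big(\Lambda_B/\rho_n+C|\hat b_2-\eta|/u_0^4\big).$$

By (10), the numerator of $\hat\theta-\theta$ therefore has variance $O_P(D_n)$.

To bound its mean, change the signs of $\hat U_i$ and $\hat U_j$. This preserves $\omega_{ij}$ and $\Delta_{ij}$ and reverses $\hat U_i-\hat U_j$. By (8), it changes the joint density by at most $C\ell_{ij}$. Since $\ell_{ij}^4\le\rho_n$, the mean is $O_P(D_n\rho_n)$. This proves (7). ∎

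The next theorem shows that the rate cannot be improved, even if the variance function is known.

**Theorem 2.** *Fix $t\in[0,1]$, and fix $q$ and $\sigma$ satisfying Assumptions 1 and 3. Let $\xi$ be standard normal and independent of $(X,T)$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{|\beta|\le L,\ g\in\mathcal H(s)}P\big[\,|\tilde g-g(t)|\ge c\{\rho_n+|\psi(t)|\kappa_n\}\big]\ge\tfrac14 ,$$

*where $\tilde g$ ranges over all estimators, including those that use $q$ and $\sigma$.*

**Proof.** We compare two priors on $(\beta,g)$, as in Tsybakov (2009, Chapter 2). Let $H$ be the Hellinger distance between the two mixture laws of the responses given the design. If $P(H\le1/4)\ge3/4$, the two laws of the data are within $1/2$ in total variation. If the priors also put $g(t)$ in sets a distance $2e$ apart, then every estimator errs by at least $e$ with probability at least $1/4$ at some parameter value.

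For two normal laws with common variances $\sigma_i^2$ and mean differences $m_i$, we have $H^2\le\sum m_i^2/(4\sigma_i^2)$. Put $U_i=U(X_i,T_i)$ and $y_i=U_i/u$. Fix a smooth function $\chi$, with $0\le\chi\le1$, that equals one on $[0,1]$ and is supported in $(-1,2)$.

*The term $\rho_n$.* Take $\beta=0$ and compare $g=0$ with $g=c_1\rho_n\chi\{(\cdot-t)/h\}$. The latter lies in $\mathcal H(s)$ for small $c_1$. Then

$$H^2\le Cc_1^2\sum_i1\{|T_i-t|\le2h\}\,|y_i|^{-2\gamma}.$$

The sum is $O_P(1)$ by Lemma A.4 with $M=1$ and $\alpha=1/(2\gamma)$. A small $c_1$ gives the lower bound $c\rho_n$.

*The term $\kappa_n$ for $\gamma\le3/2$.* Let $\theta_n=c_2\kappa_n$. Compare $(\beta,g)=(0,0)$ with $\beta=\theta_n(1,-a^T)^T$ and $g=-\theta_n\psi$, whose regression function is $\theta_nU$. Then $H^2\le C\theta_n^2\sum|U_i|^{2-2\gamma}$. The sum is $O_P(n)$ for $\gamma<3/2$, since its terms have a finite mean. It is $O_P(n\log n)$ for $\gamma=3/2$, by Lemma A.4. A small $c_2$ gives the lower bound $c|\psi(t)|\kappa_n$.

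*The term $\kappa_n$ for $\gamma>3/2$.* Let $k_1=\lceil\gamma\rceil+1$. For an array $b=(b_{Bj})$ define

$$F_b(t')=\sum_B\sum_{j=0}^{k_1}b_{Bj}\,\chi\Big(\frac{t'-t_B}h\Big)\Big(\frac{t'-t_B}h\Big)^j .$$

Let the array $\zeta$ have independent entries with density $\cos^2(\pi x/2)$ on $[-1,1]$. Fix $c_1$ so small that $2c_1\rho_nF_\zeta\in\mathcal H(s)$ for every value of $\zeta$. The two priors are

$$\beta=\theta(1,-a^T)^T,\qquad g=c_1\rho_nF_\zeta-\theta\psi,\qquad\text{with }\theta=0\ \text{ or }\ \theta=\theta_n=c_2\kappa_n .$$

They do not depend on the design, and they satisfy Assumption 2 for large $n$.

Given the design, take any array $b$ and put $\zeta'=\zeta+\theta_nub/(c_1\rho_n)$. Under the second prior, the mean of $Y_i$ given $\zeta'$ is

$$c_1\rho_nF_{\zeta'}(T_i)+\theta_nu\{y_i-F_b(T_i)\}.$$

The distance $H$ is at most the Hellinger distance between the law of $(\zeta,Y)$ under the first prior and the law of $(\zeta',Y)$ under the second. The affinity of these two laws is the product of the affinity of the shifted coefficients and a normal affinity. The square root of the coefficient density is Lipschitz with compact support, so a shift by $x$ contributes at most $Cx^2$ to $H^2$. Minimizing over $b$, we get

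$$H^2\le C\theta_n^2u^{2-2\gamma}Q,\qquad Q=\min_b\Big[\,|b|^2+\sum_i\frac{\{y_i-F_b(T_i)\}^2}{|y_i|^{2\gamma}}\Big].\tag{11}$$

Lemma A.5 states that $Q=O_P(Q_n)$. By (4), a small $c_2$ then gives $P(H\le1/4)\ge3/4$.

The two priors separate the values of $g(t)$ by at least $\theta_n|\psi(t)|-C\rho_n$. When this exceeds $\theta_n|\psi(t)|/2$, we obtain the lower bound $c|\psi(t)|\kappa_n$. Otherwise the bound $c\rho_n$ already suffices. ∎

**Remark 2.** If $\rho_n=O(\kappa_n)$, then (7) and the same priors show that $\kappa_n$ is also the minimax rate for $\theta$. For $\gamma>3/2$ and large $s$, the rate for this linear coefficient is thus faster than $n^{-1/2}$ and depends on the smoothness of $g$.

**Remark 3.** The rate (3) is always of smaller order than $n^{-s/(2s+1)}$. Smoothers with weights depending only on the $T_i$ do not share this gain, even when $\beta$ is known. Since $E(\sigma^2\mid T)\ge c$, their mean squared error is at least that in a homoscedastic model. There the minimax order is $n^{-2s/(2s+1)}$ (Stone, 1980).

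## 4 ASYMPTOTIC NORMALITY

When the second term of (6) dominates, the whole error curve is asymptotically a random multiple of $\psi$. In case (a) define

$$\hat s_n^2=\frac{\sum_{\mathcal S_3}\phi(\hat U_i)^2\{Y_i-\hat\mu(V_i,T_i)-\hat\theta\hat U_i\}^2}{\{\sum_{\mathcal S_3}\phi(\hat U_i)\hat U_i\}^2}.$$

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $3/2\le\gamma<4$ and $s>\gamma/2$, and that $E(|\xi|^j\mid X,T)$ is bounded for every $j$. Then $\hat s_n/\kappa_n$ and its reciprocal are bounded in probability. Moreover $Z_n=(\theta-\hat\theta)/\hat s_n$ converges in distribution to $N(0,1)$, and*

$$\sup_{0\le t\le1}\Big|\frac{\hat g_n(t)-g(t)}{\hat s_n}-\psi(t)Z_n\Big|\to0\quad\text{in probability.}$$

**Proof.** We use the notation of case (a) above and condition on $\mathcal S_1$ and $\mathcal S_2$. Here $\kappa_n\asymp(nI_n)^{-1/2}$, and $\rho_n/\kappa_n\le n^{-c}$.

Let $v_n=E\zeta_i^2$. Since $\|\hat U-U\|_\infty=o(u)$, we have $\sigma\ge c|\hat U|^\gamma$ wherever $|\hat U|\ge u$. Hence $v_n\ge cI_n$, while $v_n=O_P(I_n)$ by (9). Also by (9),

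$$m^{1/2}|E\zeta_i|/v_n^{1/2}=O_P(\rho_n/\kappa_n)=o_P(1).$$

From (8) and the fourth-moment bound of Lemma A.2,

$$E\zeta_i^4=O_P\Big\{\int_0^2(z+u)^{4-4\gamma}dz\Big\}=O_P(u^{5-4\gamma}),\qquad\frac{u^{5-4\gamma}}{nI_n^2}\le\frac C{nu}\to0 .\tag{12}$$

Lyapunov's theorem gives $(mv_n)^{-1/2}\sum\zeta_i\to N(0,1)$, and Chebyshev's inequality gives $\sum\zeta_i^2/(mv_n)\to1$.

The terms that are squared in the numerator of $\hat s_n^2$ are $\zeta_i-(\hat\theta-\theta)\phi(\hat U_i)\hat U_i$. By (7) and (12),

$$(\hat\theta-\theta)^2\sum\phi(\hat U_i)^2\hat U_i^2=O_P(\kappa_n^2nu^{5-4\gamma})=o_P(nI_n).$$

That numerator is therefore $mv_n\{1+o_P(1)\}$. This proves the assertions about $\hat s_n$ and $Z_n$.

Finally, Lemma A.2 gives $\|\hat f-f\|_\infty\le\max_B\Lambda_B=O_P(N^{1/j}\rho_n)$ for every $j$. For large $j$ this is $o_P(\kappa_n)$. Since $\|\hat\psi-\psi\|_\infty\to0$ in probability, (6) completes the proof. ∎

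**Remark 4.** Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile, and fix any $e>0$. Under the conditions of Theorem 3, the band

$$\hat g_n(t)\pm\hat s_n\{z_{\alpha/2}|\hat\psi(t)|+e\}$$

covers $g$ on all of $[0,1]$ with limiting probability at least $1-\alpha$. Its width is $o_P(n^{-1/2})$, and no bias correction is needed.

## 5 AN EXAMPLE

We consider a variant of the simulation model of Liang, Härdle and Werwatz (1997). Let $(X,T)$ be uniform on $[-1,1]\times[0,1]$, let $\xi$ be standard normal and independent of $(X,T)$, and let

$$Y=\beta X+g(T)+|\sin(2X+T)|^\gamma\,\xi .$$

Since $|2X+T|\le3<\pi$, Assumption 3 holds for large $L$ with $\psi(t)=-t/2$ and any $r$. For $s=3$ the classical rate is $n^{-3/7}$. Theorems 1 and 2 give the following minimax rates.

| $\gamma$ | $1$ | $2$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $g(0)$ | $n^{-3/4}$ | $n^{-6/5}$ | $n^{-12/7}$ | $n^{-15/8}$ | $n^{-2}$ |
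| $g(t)$, $t>0$ | $n^{-1/2}$ | $n^{-4/5}$ | $n^{-11/7}(\log n)^{-1/2}$ | $n^{-13/7}$ | $n^{-2}$ |

At $t=0$ the surface passes through $x=0$, so the linear part does not interfere. At every other $t$ it determines the rate in the first four columns.

## 6 APPENDIX

Assumptions 1–4 are in force. The bounds in Lemmas A.1–A.3 are uniform over the distributions satisfying them.

**Lemma A.1.** *With probability tending to one, $\|\hat U-U\|_\infty\le Cu_0$. In particular $|\hat a-a|+\|\hat\psi-\psi\|_\infty\le Cu_0$.*

**Proof.** With probability tending to one, every cell contains between $cnh_0$ and $Cnh_0$ observations of $\mathcal S_1$. Condition on the cell of each observation, assuming this event. Different cells are then independent. Within a cell the design density lies between $c/h_0$ and $C/h_0$.

Fix $J$ and $W\in\mathcal U_J$. For fixed $M$ and large $n$, a cell contains $k_0$ observations with $|W|\le Mu_0$ with probability at least $c(M\lambda)^{k_0}$. A block contains no such cell with probability at most $\exp(-cM^{k_0})$. Choose $M$ so that this is at most $0.05$. By Taylor's formula, $R_G(W)$ differs from $|\sum c_i\varepsilon_i|$ by at most $Ch_0^s\le Cu_0^\gamma$.

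Suppose first that $\|W-U\|_J\le u_0$. Chebyshev's inequality gives a constant $A$ such that $P\{R_G(W)\le Au_0^\gamma\}\ge0.9$ for every block in $J$.

Suppose next that $\|W-U\|_J\ge Du_0$, with $D$ large. On $J$ we have $W-U=\Psi(v,t)+o(u_0)$, where $\Psi$ is a linear function of $v$ plus a polynomial in $t$ of degree less than $r$. Thus $\sup|\Psi|\ge Du_0/2$. An observation with $|W|\le Mu_0$ and $|U|\le D^{1/2}u_0$ has $(V,T)$ in the set

$$\mathcal E=\{|\Psi|\le(M+1+D^{1/2})u_0\}.$$

After $J$ is rescaled to $[0,1]$, the function $\Psi/\sup|\Psi|$ lies in a fixed compact set of nonzero polynomials. Each of these vanishes only on a null set. By compactness, the proportion of $[-1,1]^{p-1}\times J$ occupied by $\mathcal E$ tends to zero as $D\to\infty$, uniformly in $\Psi$.

Consider the $k_0$-sets in a common cell of $G$ that have all $|W|\le Mu_0$ and some $|U|\le D^{1/2}u_0$. Their expected number is at most $CM^{k_0}$ times the proportion of $[-1,1]^{p-1}\times G$ occupied by $\mathcal E$.

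If instead all the selected observations have $|U|>D^{1/2}u_0$, then some $|c_i|\sigma(X_i,T_i)$ exceeds $cD^{\gamma/2}u_0^\gamma$. By Assumption 4, the conditional probability that $R_G(W)\le Au_0^\gamma$ is then at most $CD^{-\gamma/2}$. For a large constant $D$, the average of $P\{R_G(W)\le Au_0^\gamma\}$ over $G\subset J$ is therefore at most $0.1$.

By Hoeffding's inequality, the median of the $R_G(W)$ is at most $Au_0^\gamma$ in the first case and exceeds it in the second, except with probability $\exp(-c\log^2n)$. There are at most $n^C$ pairs $(J,W)$. So with probability tending to one, $\|\hat U_J-U\|_J<Du_0$ for all $J$. The definition of $\hat U$ then gives $\|\hat U-U\|_\infty\le(2D+1)u_0$. ∎

**Lemma A.2.** *Condition on $\mathcal S_1$ in the event of Lemma A.1. There are variables $\Lambda_B\ge0$, determined by $\mathcal S_1$ and $\mathcal S_2$, with $E\Lambda_B^2\le C\rho_n^2$ and the following property. With probability tending to one, on every bin $B$,*

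$$|\hat\mu-\mu|\le\Lambda_B,\qquad|\hat f-f|\le\Lambda_B,\qquad\text{and, if }s>1,\quad|\hat f'-f'|\le\Lambda_B/h .$$

*If $E(|\xi|^j\mid X,T)$ is bounded, then $E\Lambda_B^j=O(\rho_n^j)$ uniformly in $B$.*

**Proof.** Fix a bin, a box and a sign. For $x\le1/(Lu)$, the probability that there is no observation with $0<\pm\hat U_i\le xu$ is at most $(1-cxuh)^m\le e^{-cx}$. Hence, outside an event of probability $CNe^{-c/u}\to0$, all the selected observations exist and have $|\hat U_i|\le1/L$. On this good event the variables $|\hat U_i|/u$ have exponential tails.

Let $\Lambda_B$ equal $C(\rho_n+\sum|\varepsilon_i|)$ on the good event and zero elsewhere, the sum being over the observations selected in $B$. The selection depends only on the design, so (8) gives the moment bounds.

The function $f$ lies in a fixed multiple of $\mathcal H(s)$. Let $\pi\alpha$ be $\eta^Tv$ plus the Taylor polynomial of $f$ on $B$. The convex combinations cancel $\theta\hat U_i$ in (5), so

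$$|\bar Y_l-\bar\pi_l\alpha|\le Ch^s+\sum|\varepsilon_i| .$$

By the choice of the boxes, $|\hat\alpha-\alpha|\le C(\rho_n+\sum|\varepsilon_i|)$. The Taylor remainder is $O(h^s)$, and its derivative is $O(h^{s-1})$ if $s>1$. The three bounds follow. ∎

**Lemma A.3.** *If $\gamma\ge4$ and $s>\gamma/2$, then $\hat b_1-\theta=O_P(w^{\gamma-1})$ and $\hat b_2-\eta=O_P(uw^{\gamma-1})$.*

**Proof.** Condition on $\mathcal S_1$ and $\mathcal S_2$ in the events of Lemmas A.1 and A.2. Write $b^0=(\theta,\eta^T)^T$.

(i) *We show that $S(b^0)=O_P(1)$.* Fix a large $M$. By Markov's inequality, at least half of the bins have $\Lambda_B\le M\rho_n$, except with probability $C/M^2$. Cut these bins into intervals with lengths between $d/2$ and $d$. Mark an observation if $|U_i|\le Mw$ and $|\xi_i|\le2$. It is marked and falls in a given interval with probability of order $Mwd$.

Split $\mathcal S_3$ into $K$ groups of nearly equal size. In each group, count the pairs of marked observations that share an interval. The count has mean of order $n^2M^2w^2d=M^2$. Its variance is at most

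$$CM^2+Cn^3M^3w^3d^2=CM^2+CM^3/(nw),$$

and $nw\to\infty$. So every group contains such a pair, except with probability $C/M^2+o(1)$. For these pairs,

$$|e_{ij}(b^0)|\le M\rho_nd/h+C(Mw)^\gamma\le CM^\gamma w^\gamma .$$

This proves (i), and hence $S(\hat b)=O_P(1)$.

(ii) *We show that no distant $b$ fits $K$ pairs.* Introduce the coordinates

$$\vartheta_1=(b_1-\theta)w^{1-\gamma},\qquad\vartheta_2=\{b_2-\eta-(b_1-\theta)(\hat a-a)\}w^{-\gamma}.$$

Fix $A\ge1$. Constants may now depend on $A$. It suffices to prove, for large $D$, that

$$P\{S(b)\le A\text{ for some }b\text{ with }|\vartheta|>D\}\le C/D .\tag{13}$$

Indeed, (i) and (13) show that $\vartheta=O_P(1)$ at $\hat b$. The lemma follows because $w\le u$ and $|\hat a-a|\le Cu$.

Put $\psi_0=\hat\psi-\psi$. Then

$$w^{-\gamma}e_{ij}(b)=w^{-\gamma}(\varepsilon_i-\varepsilon_j)-\vartheta_1\frac{U_i-U_j}w-\vartheta_2^T(V_i-V_j)+\Phi_\vartheta(T_i,T_j),\tag{14}$$

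where

$$\Phi_\vartheta(t,t')=w^{-\gamma}\{(f-\hat f)(t)-(f-\hat f)(t')\}+\vartheta_1\{\psi_0(t)-\psi_0(t')\}/w .$$

On a bin, $\psi_0$ is $O(u)$ and differs from its Taylor polynomial of degree $k$ by $O(h^s)=O(u)$. Equivalence of norms on polynomials gives $|\psi_0'|\le Cu/h$. For pairs with $|T_i-T_j|\le Ad$ we thus have $|\psi_0(T_i)-\psi_0(T_j)|\le Cu(w/u)^\gamma\le Cw$.

Define the *level* of a pair as the least integer $l\ge0$ with $\max(|U_i|,|U_j|)\le2^lw$. Suppose that $b$ is as in (13), and that the largest level among its $K$ pairs is $l$. Round $\vartheta$ to the lattice $2^{-l}\mathbb Z\times\mathbb Z^{p-1}$. This changes (14) by at most $C$ for each of these pairs. The rounded point has $|\vartheta|\ge D/2$, and (14) is at most a constant $A'$ in absolute value for all $K$ pairs.

Now fix $\vartheta$ with $|\vartheta|\ge1$. Let $P_l$ be the probability that a given pair lies in one bin, has $|T_i-T_j|\le Ad$, has level $l$, and makes (14) at most $A'$ in absolute value. The first three conditions have probability at most $Cd(2^lw)^2=Cn^{-2}4^l$. We bound the effect of the fourth in two ways.

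First, if $l\ge1$, one of the two errors has conditional density at most $C(2^lw)^{-\gamma}$. This gives a factor $C2^{-l\gamma}$, which is trivially valid also for $l=0$.

Second, given the design, the first term of (14) exceeds $2^{l\gamma}|\vartheta|^{1/2}$ in absolute value with probability at most $C/|\vartheta|$. If it does not, then $\vartheta_1(U_i-U_j)/w+\vartheta_2^T(V_i-V_j)$ lies within $C2^{l\gamma}|\vartheta|^{1/2}$ of $\Phi_\vartheta(T_i,T_j)$. The design density is bounded. Integrating first over the coordinate of $(U_i/w,V_i)$ with the largest coefficient gives a factor $C2^{l\gamma}|\vartheta|^{-1/2}$.

Take the geometric mean of the two bounds with weights $9/10$ and $1/10$. Since $\gamma\ge4$,

$$P_l\le Cn^{-2}\,4^l\,2^{-4l\gamma/5}\,|\vartheta|^{-1/20}\le Cn^{-2}\,2^{-6l/5}\,|\vartheta|^{-1/20}.$$

There are at most $n^{2K}$ ordered choices of $K$ disjoint pairs, and disjoint pairs are independent. List a pair of largest level first, and sum over the levels of the others. As $K/20=p+1$, the probability in (13) is at most

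$$C\sum_{l\ge0}2^{-6l/5}\sum_{\substack{\vartheta\in2^{-l}\mathbb Z\times\mathbb Z^{p-1}\\|\vartheta|\ge D/2}}|\vartheta|^{-(p+1)}\le\frac CD\sum_{l\ge0}2^{-l/5}.$$

This proves (13). ∎

**Lemma A.4.** *Let $\Omega_1,\dots,\Omega_n\ge0$, $M\ge1$ and $\alpha>0$. Suppose that $\sum E\min(\Omega_i,1)\le CM$, and that $\sum P(\Omega_i>x)\le CMx^{-\alpha}$ for $x\ge1$. Then $\sum\Omega_i$ is $O_P(M)$ if $\alpha>1$, is $O_P\{M\log(2M)\}$ if $\alpha=1$, and is $O_P(M^{1/\alpha})$ if $\alpha<1$.*

**Proof.** Let $A\ge1$. Some $\Omega_i$ exceeds $AM^{1/\alpha}$ with probability at most $CA^{-\alpha}$. The sum of the variables truncated at this level has mean at most $CM(1+\int_1^{AM^{1/\alpha}}x^{-\alpha}dx)$. Apply Markov's inequality. ∎

**Lemma A.5.** *For $\gamma>3/2$, the variable $Q$ in (11) satisfies $Q=O_P(Q_n)$.*

**Proof.** Call observation $i$ *quiet* if $|y_i|\le1$. For a quiet $i$ in bin $B$, let $B^*$ be the union of $B$ and its neighbours, and let $\nu_i$ be the number of other quiet observations in $B^*$. Let $\Gamma_i$ be the minimum of

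$$|b|^2+\sum_{j\ne i}F_b(T_j)^2|y_j|^{-2\gamma}$$

over the arrays $b$ that vanish outside the row of $B$ and satisfy $F_b(T_i)=1$. Let $b^{(i)}$ be the minimizer.

(i) *Reduction to single observations.* Let $\mathcal I$ be the set of quiet $i$ with $(1+\nu_i)\Gamma_i<|y_i|^{-2\gamma}$. Use $b=\sum_{i\in\mathcal I}y_ib^{(i)}$ in (11). For $j\in\mathcal I$, the $j$th term of this array cancels $y_j$ exactly at $T_j$. Each $T_j$ is affected by at most three bins, and the bin of $i$ contains at most $1+\nu_i$ members of $\mathcal I$. By the Cauchy–Schwarz inequality,

$$Q\le6\sum_{i\in\mathcal I}(1+\nu_i)y_i^2\Gamma_i+2\sum_{i\notin\mathcal I}|y_i|^{2-2\gamma}\le6\sum_i\Omega_i .$$

Here $\Omega_i=y_i^2\min\{|y_i|^{-2\gamma},(1+\nu_i)\Gamma_i\}$ for quiet $i$, and $\Omega_i=|y_i|^{2-2\gamma}$ otherwise.

(ii) *A tail bound.* We claim that, conditionally on a quiet $(X_i,T_i)$,

$$P\{(1+\nu_i)\Gamma_i>e^{-2}\}\le Ce^{1+1/\gamma}\qquad\text{for all real }e>0.\tag{15}$$

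Write $\nu=\nu_i$. Number the other quiet observations in $B^*$ in order of increasing $|y_j|$. Put $z_j=|y_j|^\gamma$, $d_j=|T_j-T_i|/(2h)\le1$ and $z_{\nu+1}=1$. Let $\Xi$ be the sum of $|y_j|^{-2\gamma}$ over the observations in $B^*$ that are not quiet.

For $0\le l\le\min(\nu,k_1)$, the function $\chi(\tau)\prod_{j\le l}(\tau-\tau_j)/(\tau_i-\tau_j)$ is admissible in the definition of $\Gamma_i$. Its coefficients and its supremum are at most $C/(d_1\cdots d_l)$, and it vanishes at the first $l$ of the numbered observations. Therefore

$$(1+\nu)\Gamma_i\le C(1+\Xi)(1+\nu)^2\,\Pi^{-2},\qquad\Pi=\max_{0\le l\le\min(\nu,k_1)}d_1\cdots d_l\,z_{l+1}.\tag{16}$$

Condition on which observations are quiet and lie in $B^*$, and on the design points of all the others. This fixes $\nu$ and $\Xi$. Before ordering, the pairs $(|y_j|,d_j)$ are i.i.d. with a bounded density on $[0,1]^2$. For such unordered independent pairs put

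$$p_l(e)=P(z_1\le e,\ d_1z_2\le e,\ \dots,\ d_1\cdots d_lz_{l+1}\le e).$$

Let $p_l^*(e)$ be the same probability with $z_{l+1}$ replaced by one. Conditioning on the first pair shows that

$$p_l(e)\le Ce^{1/\gamma}\int_0^1p_{l-1}(e/x)\,dx,$$

and the same recursion holds for $p_l^*$. A bound $Ce^\alpha$ at stage $l-1$ thus gives the exponent $\alpha+1/\gamma$ at stage $l$ if $\alpha<1$. It gives the exponent $1+1/\gamma$ if $\alpha>1$. An exponent may always be lowered, since these are probabilities, and this covers $\alpha=1$.

Now $p_0^*(e)=1\{e\ge1\}$, so $p_l^*(e)\le Ce^{1+1/\gamma}$ for all $l\le k_1$. Also $p_0(e)\le Ce^{1/\gamma}$. The exponent for $p_l$ is at least one at $l=\lceil\gamma\rceil-1$ and exceeds one at $l=\lceil\gamma\rceil$. It equals $1+1/\gamma$ at $l=k_1$.

Take a union bound over the possible indices of the first $\min(\nu,k_1+1)$ observations in the ordering. Use $p^*_\nu$ if $\nu\le k_1$, and $p_{k_1}$ otherwise. The conditional probability that $\Pi\le e$ is then at most $C(1+\nu)^{k_1+1}e^{1+1/\gamma}$.

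Both $\nu$ and $\Xi$ are sums of independent variables with values in $[0,1]$, and their means are at most $Cnuh=C$. Each of their moments is therefore bounded. Together with (16), this proves (15).

(iii) *Summation.* The density of $y_i$ is at most $Cu$. For $x\ge1$, the event $\Omega_i>x$ requires $|y_i|<x^{-1/(2\gamma-2)}$ and $(1+\nu_i)\Gamma_i>x/y_i^2$. By (15),

$$\sum_iP(\Omega_i>x)\le Cnu\int_0^{x^{-1/(2\gamma-2)}}\big(y/x^{1/2}\big)^{1+1/\gamma}dy\le CN\,x^{-(\gamma+2)/(2\gamma-2)} .$$

Since $\gamma>3/2$, we also have

$$\sum_iE\min(\Omega_i,1)\le Cnu\int_0^\infty\min(1,y^{2-2\gamma})\,dy\le CN .$$

Apply Lemma A.4 with $M=N$ and $\alpha=(\gamma+2)/(2\gamma-2)$. This exponent is greater than, equal to or less than one according as $\gamma<4$, $\gamma=4$ or $\gamma>4$. These are the three cases of (4). ∎
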